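# On the cost of normal programs over facts: a first-order characterization for specifications closed under copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an approximate specification can be met by an efficient normal logic program. The input is a database of facts. Programs are executed by SLDNF- or SLS-resolution, without tabling, pruning or built-ins. They may use function symbols, unstratified negation and any selection rule. We consider specifications closed under copying, that is, under replacing each constant by several indistinguishable copies. All positive Datalog queries are of this kind. We prove that such a specification has a program of polynomial cost if and only if it is met by a first-order formula. With database look-ups counted as atomic formulae, the achievable exponents for success and for failure are exactly the achievable nesting depths of universal and existential quantifiers. Hence a positive Datalog query has a program of polynomial cost only if it is bounded. In this setting the optimal cost of graph reachability is $n^{\Theta(\log n)}$, and every program for the win-move game needs cost $2^{n^{1/3-o(1)}}$. Mere termination under Prolog can be achieved for every well-founded Datalog query, even without function symbols.

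---

Drabent (2025) gave two methods of constructing correct and semi-complete normal programs, one for the Kunen semantics and one for the well-founded semantics (WFS). Both leave one step to the programmer: the clauses must be chosen so that the program does not diverge. He illustrates both methods on a graph given by facts. Under WFS the outcome is the usual transitive closure program, which is fast with tabling. Under the Kunen semantics it is a program that carries a list of visited nodes, and may search through all simple paths.

Could a better choice of clauses, auxiliary predicates or control avoid this blow-up? We show that no choice gives polynomial cost. More generally, we determine which specifications closed under copying have programs of polynomial cost without tabling (Theorem 6). Whenever such a program exists, a non-recursive program without function symbols is asymptotically as good. The lower bounds are unconditional, and they hold even if infinite failure is recognized for free.

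Sections 1 and 2 introduce the specifications and the cost measure. Section 3 presents the characterization, and Section 4 applies it to paths and games. Section 5 deals with termination. Two lemmas are proved in the supplementary material. We use standard facts on negation in logic programming (Apt and Bol 1994) and on finite models (Libkin 2004).

## 1 Preliminaries

**Programs and databases.** We fix a finite set of *data predicates*, among them a unary predicate $d$. A *database* $D$ is a finite set of facts for data predicates, with constants as arguments. It has at least one constant, and contains $d(a)$ for each of its constants $a$. The number of its constants is denoted by $n$. We also view $D$ as a finite structure whose universe is the set of these constants.

A *program* is a finite normal program with no data predicate in a clause head. The constants of databases come from a separate infinite set, and do not occur in programs. A *Datalog program* is a program without function symbols and constants; its variables range over the constants of $D$. It may contain negation, unless it is called *positive*.

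**Specifications.** We fix a predicate $p$ which is not a data predicate. An *instance* is a pair $I=(D,\vec a)$, where $\vec a$ is a tuple of constants of $D$. It stands for the query $p(\vec a)$ to a program together with $D$.

An approximate specification in the sense of Drabent (2025) is a pair $(\mathit{Snf},\mathit{St})$ of Herbrand interpretations. The atoms in $\mathit{Snf}$ have to succeed, and those outside $\mathit{St}$ have to fail. Suppose that such a pair, with $\mathit{Snf}\subseteq\mathit{St}$, is given for each database. We keep only what it says about $p$, so that auxiliary predicates may be chosen freely. Thus here a **specification** is a pair $(Y,N)$ of disjoint classes of instances, closed under renaming constants. The instances in $Y$ have to succeed, those in $N$ have to fail, and the remaining ones are irrelevant.

**Definition 1 (Copying).** Let $m\ge1$. The database $D^m$ has a constant $a^k$ for each constant $a$ of $D$ and each $k\in\mathbb Z_m$. It contains $e(a_1^{k_1},\dots,a_r^{k_r})$ iff $e(a_1,\dots,a_r)\in D$. For $I=(D,\vec a)$ we put $I^m=(D^m,\vec a^{\,0})$.

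A specification $(Y,N)$ is **closed under copying** if $I\in Y$ implies $I^m\in Y$, and $I\in N$ implies $I^m\in N$, for all $m$.

**Example 2.** Take a positive Datalog program. Let $Y$ consist of the instances for which $p(\vec a)$ is in its least model over $D$, and $N$ of the others. This specification is closed under copying, because $a\mapsto a^0$ and $a^k\mapsto a$ are homomorphisms between $I$ and $I^m$.

Now take a Datalog program with negation in which no head contains a variable twice. An example is the win-move program $p(X)\gets e(X,Y),\neg p(Y)$. Let $Y$ and $N$ consist of the instances that are, respectively, true and false under WFS. Erasing superscripts maps the ground clauses with a head $H$ onto the ground clauses whose head is the image of $H$. By induction on the construction of the well-founded model, $H$ and its image have the same truth value. So this specification is closed under copying too.

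**Formulae.** A *look-up* is a formula $\exists\vec z\,H$, where $H$ is an atom with a data predicate and with variables as arguments, and $\vec z$ may be empty. It corresponds to a query like `e(X,_)`. Look-ups and equalities between variables are called *basic*.

By $F_{i,j}$ we denote the following set of formulae. They are built from basic formulae, their negations, *true* and *false* by means of $\land,\lor,\forall,\exists$. Each chain of nested quantifiers contains at most $i$ universal and at most $j$ existential ones, not counting those inside look-ups.

Every first-order formula is equivalent to a member of some $F_{i,j}$. For a fixed finite set of free variables, $F_{i,j}$ is finite up to equivalence (by induction on $i+j$). A formula $\varphi(\vec x)$ is *true in* $(D,\vec a)$ if $D\models\varphi(\vec a)$. It *separates $I$ from $J$* if it is true in $I$ and false in $J$. It *meets* $(Y,N)$ if it is true throughout $Y$ and false throughout $N$.

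## 2 The cost of a computation

To cover the variants of SLDNF- and SLS-resolution at once, we describe what a finished computation has to contain. Let $P$ be a program and $D$ a database. The queries below contain no database constants other than those of $D$.

**Definition 3 (Proofs and disproofs).** The following notions are defined by simultaneous induction.

A **proof** over $D$ of a query $L_1,\dots,L_k$ ($k\ge0$) is a sequence of finite trees of literals, with roots $L_1,\dots,L_k$, such that

1. each atom, together with its children as the body, is an instance of a clause of $P\cup D$;
2. each negative literal $\neg H$ is a leaf, and attached to it is a disproof of an atom of which $H$ is an instance.

A **disproof** over $D$ of a query $Q$ is a possibly infinite tree of non-empty queries with root $Q$. A literal is selected in each node, so that

1. if it is an atom, then the children of the node are its resolvents, one for each applicable clause of $P\cup D$;
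2. if it is $\neg H$, then either the node has one child, obtained by removing $\neg H$, or it is a leaf with a proof of $H$ attached.

The **cost** of a proof or disproof is the total number of branches of all the disproof trees occurring in it, at any depth of attachment.

A failed SLDNF- or SLS-tree yields a disproof of its root. A successful derivation yields a proof of its answer, by applying the composition of its unifiers to the clauses used. This covers selecting a non-ground literal $\neg H$ when $H$ fails or succeeds with a most general answer, as Drabent (2025) allows.

Roughly speaking, the cost is the number of unavoidable backtracking steps. Nothing is charged for selecting a literal, for finding a successful branch, or for the length of a branch, even an infinite one. If Prolog with sound negation decides a ground query after visiting $T$ nodes, then the query has a proof or disproof of cost at most $T$. So a lower bound on the cost is one on the running time, under any selection rule and any order of clauses. The measure does not apply to tabling, to pruning (the cut, loop checks, backjumping), or to built-ins like `findall/3` and `@</2`.

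**Definition 4.** A program **implements** $(Y,N)$ **with cost** $(s,t)$ if, for each instance $(D,\vec a)$ with $n$ constants,

1. if it is in $Y$, then $p(\vec a)$ has a proof over $D$ of cost at most $s(n)$;
2. if it is in $N$, then $p(\vec a)$ has a disproof over $D$ of cost at most $t(n)$.

A program **needs cost** $c$ on an instance from $Y$ (respectively $N$) if the query has no proof (disproof) of cost less than $c$.

A program constructed by either of Drabent's methods succeeds on $Y$ and fails on $N$ whenever it does not diverge. This is his semi-completeness theorem for ground queries. Our results therefore apply to all such programs, but they assume nothing about how a program was obtained.

## 3 Specifications with programs of polynomial cost

Proofs alone can be cheap: each proof for a positive program has cost 0. The following lemma says that proofs and disproofs can both be cheap only for a first-order reason.

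**Lemma 5 (Copying).** *Let $m\ge2$, and assume that no formula of $F_{i,j}$ separates an instance $I$ from an instance $J$. Then no program has both a proof for $I^m$ of cost less than $m^{i+1}$ and a disproof for $J^m$ of cost less than $m^{j+1}$.*

The proof is given in the supplementary material. Its idea is to descend in the disproof along the clauses used by the proof. When the proof uses a fact with a new constant, we match this constant with one of the other database, as in an Ehrenfeucht–Fraïssé game. The disproof has to deal with all $m$ copies of the matching constant, so we can enter a subtree that is $m$ times cheaper. At a failed negative literal the two databases exchange their roles.

**Theorem 6 (Characterization).** *Let $(Y,N)$ be a specification closed under copying, and let $i,j\in\mathbb N$. The following are equivalent.*

1. *Some program implements $(Y,N)$ with cost $(o(n^{i+1}),\,o(n^{j+1}))$.*
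2. *Some formula of $F_{i,j}$ meets $(Y,N)$.*
3. *Some non-recursive Datalog program implements $(Y,N)$ with cost $(O(n^i),\,O(n^j))$.*

*In particular, $(Y,N)$ can be implemented with polynomial cost iff it is met by a first-order formula.*

*Proof.* (1 ⇒ 2) Take $I\in Y$ and $J\in N$. Then $I^m\in Y$ and $J^m\in N$, and both have $O(m)$ constants. So for large $m$ there are a proof for $I^m$ of cost less than $m^{i+1}$ and a disproof for $J^m$ of cost less than $m^{j+1}$. By Lemma 5, some $\varphi_{I,J}\in F_{i,j}$ separates $I$ from $J$. Thus
$$\bigvee_{I\in Y}\ \bigwedge_{J\in N}\varphi_{I,J}$$
meets $(Y,N)$. As $F_{i,j}$ is finite up to equivalence, this expression is equivalent to a formula of $F_{i,j}$.

(2 ⇒ 3) We use a translation in the style of Lloyd and Topor (1984). Express $\land$, $\forall$ and *true* by $\neg$, $\lor$, $\exists$ and *false*. For each subformula $\psi$ introduce a predicate $q_\psi$, whose arguments are the free variables of $\psi$. An equality is defined by a fact with equal arguments, and *false* has no clause. The remaining clauses are, with arguments omitted:

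| Formula | Clauses for its predicate $q$ |
|---|---|
| look-up $\exists\vec z\,H$ | $q\gets H$ |
| $\neg\psi$ | $q\gets\neg q_\psi$ |
| $\psi\lor\chi$ | $q\gets q_\psi$ and $q\gets q_\chi$ |
| $\exists y\,\psi$ | $q\gets d(y),\,q_\psi$ |

Finally, $p$ calls the predicate of the whole formula.

Consider ground queries. A basic formula has a proof of cost 0 if it is true, and a disproof of cost 1 otherwise. Negation exchanges proofs and disproofs, adding at most 1 to the cost. For $\lor$ and $\exists$, a proof uses one proof for a subformula. A disproof uses two disproofs for $\lor$, and $n$ for $\exists$. By induction, a formula of $F_{i,j}$ has proofs of cost $O(n^i)$ when true, and disproofs of cost $O(n^j)$ when false.

(3 ⇒ 1) is obvious. □

Under the Prolog selection rule, the program constructed above selects only ground negative literals. Its whole search space has bounded depth and polynomial branching. So the last sentence of the theorem also holds with Prolog running time in place of the cost.

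A positive Datalog query is *bounded* if a fixed number of bottom-up iterations derives all its answers, on every database. Ajtai and Gurevich (1994) proved that a positive Datalog query is first-order definable on finite structures iff it is bounded. Together with Example 2 this gives:

**Corollary 7.** *The specification given by a positive Datalog query can be implemented with polynomial cost iff the query is bounded.*

So whenever such a query needs recursion, no program computes it in polynomial time by SLDNF- or SLS-resolution.

**Related work.** It is well known that the usual transitive closure program takes exponential time on some acyclic graphs, and that tabling cures this (Warren 1999). Theorem 6 concerns all programs for a given specification.

The closest results known to us are lower bounds for symmetric computation. They include those for generic machines (Abiteboul and Vianu 1991), for transitive closure in the powerset algebra (Suciu and Paredaens 1994), for symmetric constant-depth circuits (Denenberg et al. 1986), and for symmetric formulae (He and Rossman 2022). There the computation respects the symmetries of its input. A proof in our sense need not do so: it may list all the constants in an arbitrary order, and pass the list to further calls. The selection rule may break symmetry too.

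Entering the smallest subtree is the idea of the Prover–Delayer game for tree-like resolution (Pudlák and Impagliazzo 2000). Quantifier rank was studied as a complexity measure by Immerman (1981).

## 4 Paths and games

Lemma 5 also gives explicit bounds. We apply it to two problems from the examples of Drabent (2025). The data predicates are $d$ and a binary $e$. Note that a formula of $F_{k,k}$ then has quantifier rank at most $2k+2$.

**Paths.** In the *reachability* specification, $p(a,b)$ has to succeed if there is a path from $a$ to $b$, and to fail otherwise.

**Theorem 8 (Reachability).** *For every large enough $n$, each program needs cost $n^{\Omega(\log n)}$ on some instance of reachability with an acyclic graph of at most $n$ nodes. There is a program for reachability whose whole search space, under the Prolog selection rule, has size $n^{O(\log n)}$ on every instance.*

*Proof.* Let $\ell=\lfloor\sqrt{n/2}\rfloor$, and let $D$ consist of two disjoint directed paths of $\ell$ nodes each. Let $a$ and $b$ be the first and last node of one path, and $b'$ the last node of the other. Put $I=(D,a,b)$ and $J=(D,a,b')$.

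By locality of first-order logic (Libkin 2004, Chapter 4), a formula separating $I$ from $J$ has quantifier rank $\Omega(\log\ell)$. So for some $k=\Omega(\log\ell)$ no formula of $F_{k,k}$ separates them. By Lemma 5 with $m=\ell$, each program needs cost $\ell^{k+1}=n^{\Omega(\log n)}$ on $I^\ell$ or on $J^\ell$.

For the upper bound we follow Savitch (1970).

```
r(0,X,X).
r(0,X,Y)    :- e(X,Y).
r(s(K),X,Y) :- \+ far(K,X,Y).
far(K,X,Y)  :- \+ via(K,X,Y).
via(K,X,Y)  :- d(Z), r(K,X,Z), r(K,Z,Y).
grows(K)    :- d(X), d(Y), r(s(K),X,Y), \+ r(K,X,Y).
stable(K)   :- \+ grows(K).
try(K,X,Y)  :- r(K,X,Y).
try(K,X,Y)  :- \+ stable(K), try(s(K),X,Y).
p(X,Y)      :- try(0,X,Y).
```

All the calls, except for those of $d$, are ground. By induction, $r(s^k(0),a,b)$ succeeds iff there is a path of length at most $2^k$ from $a$ to $b$. Due to the double negation, it has at most two successful branches. So the maximal size $T_k$ of its search space satisfies $T_{k+1}=O(nT_k)$.

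The recursion of `try` stops at the first $k$ for which the relation $r(s^k(0),\cdot,\cdot)$ is transitive, and thus equal to reachability. This $k$ is at most $\lceil\log_2n\rceil$, which gives the bound. □

On disjoint unions of paths, the usual program decides reachability with cost $O(n)$. The instances $I,J$ above show that no first-order formula does. So closure under copying cannot be dropped from Theorem 6.

**Games.** Now let $e$ describe the moves of a game with an acyclic graph. A position is *winning* if it has a move to a losing one, and *losing* otherwise. In the *win-move* specification, $p(a)$ has to succeed for winning positions and to fail for losing ones.

**Lemma 9.** *For every large enough $q$ there is an acyclic game with $O(q^3\log^4q)$ positions and at most two moves from each, in which some winning and some losing position satisfy the same first-order formulae of quantifier rank at most $q$.*

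This lemma is only a tool. Immerman (1981) proved a weaker bound for alternating reachability, and Grohe et al. (2023) obtained a comparable one for systems of parity constraints. The supplementary material gives a short direct proof for games, with gadgets in the style of Cai et al. (1992).

**Theorem 10 (Win-move).** *For every large enough $n$, each program needs cost $2^{n^{1/3-o(1)}}$ on some instance of win-move with an acyclic game of at most $n$ positions and at most four moves from each.*

*Proof.* Let $I,J$ be the instances given by the two positions of Lemma 9. No formula of $F_{k,k}$ separates them, where $k=\lfloor q/2\rfloor-1$. By Example 2, $I^2$ is winning and $J^2$ is losing. By Lemma 5 with $m=2$, each program needs cost $2^{\lfloor q/2\rfloor}$ on one of them. They have $O(q^3\log^4q)$ positions, so we may take $q=n^{1/3-o(1)}$. □

With tabling, the one-clause program of Example 2 solves these instances in a linear number of resolution steps.

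## 5 Termination without tabling

Tabling both detects loops and shares results. Here we show that loop detection can always be eliminated from Datalog programs. In particular, a terminating program for reachability needs no list of visited nodes.

The construction is a variant of stage comparison (Moschovakis 1974). Flum et al. (1997) showed that a well-founded Datalog query can be computed with no undefined atoms. We need the stronger property of termination under Prolog.

**Theorem 11 (Termination).** *For each Datalog program $P_0$ there is a Datalog program $P$ with the following property. For every instance $(D,\vec a)$, the query $p(\vec a)$ to $P\cup D$ has a finite and non-floundering search space under the Prolog selection rule. It succeeds iff $p(\vec a)$ is true in the well-founded model of $P_0\cup D$.*

*Proof.* The true atoms of the well-founded model are definable in least fixpoint logic (Van Gelder 1993), and on finite structures a single fixpoint suffices (Immerman 1986). So there are first-order formulae $\varphi(R,\vec x)$, positive in $R$, and $\psi(R,\vec y)$ such that $p(\vec a)$ is true iff $D\models\psi(R_\infty,\vec a)$. Here $R_0=\emptyset$, $R_{k+1}=\{\vec c\mid D\models\varphi(R_k,\vec c)\}$, and $R_\infty=\bigcup_kR_k$.

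Below, each variable stands for a tuple of the arity of $R$, and $d$ is applied to all its components. Let $|z|$ be the least $k$ with $z\in R_k$, or $\infty$ if there is none. By the translation from the proof of Theorem 6, we define

- `first(X)` by $\varphi$, with each $R(y)$ replaced by *false*;
- `next(X,W)` by $\varphi$, with each $R(y)$ replaced by a call `in(y,W)`;
- $p$ by $\psi$, with each $R(y)$ replaced by a call `in(y,y)`.

We add the clauses

```
in(X,Z)   :- first(Z), first(X).
in(X,Z)   :- \+ first(Z), d(W), first(W), up(X,Z,W).
up(X,Z,W) :- next(Z,W), next(X,W).
up(X,Z,W) :- \+ next(Z,W), d(V), next(V,W), \+ in(V,W), up(X,Z,V).
```

All calls of non-data predicates are ground, so there is no floundering. We show by induction on $|z|$ that `in(x,z)` terminates, and that it succeeds iff $|z|<\infty$ and $x\in R_{|z|}$. This is clear for $|z|=1$.

Let $|z|>1$. The second clause calls `up(x,z,w)` for each $w$ with $|w|=1$. Consider any call `up(x,z,w)` with $|w|<|z|$. By the inductive assumption, each `next(y,w)` terminates, and succeeds iff $y\in R_{|w|+1}$. There are two cases.

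- If $|z|=|w|+1$, then only the first clause for `up` can succeed, and it does so iff $x\in R_{|z|}$.
- Otherwise the first clause fails. The second one calls `up(x,z,v)` exactly for the tuples $v$ with $|v|=|w|+1$, and these satisfy $|v|<|z|$.

There are finitely many stages, so the recursion terminates. If $|z|=\infty$, the first case is never reached and the call fails. If $|z|$ is finite, each of $1,\dots,|z|-1$ is the value $|v|$ of some tuple, so the first case is reached. This completes the induction.

Hence `in(y,y)` terminates and decides $y\in R_\infty$, and the theorem follows. □

The program $P$ has polynomially many ground calls, and runs in polynomial time if their outcomes are stored. So the part of tabling that the programmer cannot replace is the sharing of results.

## 6 Conclusions

For specifications over facts that are closed under copying, we have determined when a normal program of polynomial cost exists under SLDNF- or SLS-resolution, and with which exponents. The answer is the same for finite and for infinite failure. Neither recursion nor function symbols improve on the translation of a first-order formula.

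This has a consequence for systematic program construction. For a specification given by a Datalog program under WFS, clauses that ensure termination under Prolog always exist. But if the specification is closed under copying and is not met by a first-order formula, then no choice of clauses and selection rule gives polynomial time. One has to use tabling, pruning or built-ins, or supply the data in another form, for instance as a list.

We have not characterized the specifications of polynomial cost that are not closed under copying. Lemma 5 applies to them as well, but gives only a necessary condition.

## Supplementary material

Here we prove Lemmas 5 and 9.

**Lemma 5.** *Let $m\ge2$, and assume that no formula of $F_{i,j}$ separates an instance $I$ from an instance $J$. Then no program has both a proof for $I^m$ of cost less than $m^{i+1}$ and a disproof for $J^m$ of cost less than $m^{j+1}$.*

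*Proof.* Fix a program $P$ and the number $m$. For databases $A,B$, consider the sentences obtained from formulae of $F_{i,j}$ by replacing the free variables with constants common to $A$ and $B$. We write $A\le_{i,j}B$ if each such sentence true in $A$ is true in $B$. We need three facts.

(a) If $A\le_{i,j}B$ then $B\le_{j,i}A$. Indeed, the negation of a formula of $F_{j,i}$ is equivalent to one of $F_{i,j}$.

(b) Let $A\le_{i,j}B$, and let $u_1,\dots,u_v$ be distinct constants of $A$ not occurring in $B$, where $v\le j$. Then there are distinct constants $w_1,\dots,w_v$ of $B$, not occurring in $A$, such that $A'\le_{i,j-v}B$. Here $A'$ is $A$ with each $u_l$ renamed to $w_l$.

To see this, let $\chi(\vec x)$ be the conjunction of all the formulae of $F_{i,j-v}$, with common constants as parameters, that hold for $\vec u$ in $A$. Up to equivalence it is finite. The sentence $\exists\vec x\,\chi$ is true in $A$, hence in $B$. Let $\vec w$ satisfy $\chi$ in $B$. The inequalities in $\chi$ ensure that the $w_l$ are distinct and are not common constants. So they do not occur in $A$, and $A'\le_{i,j-v}B$ by the choice of $\chi$.

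(c) Let $G$ be an instance of a query $Q$ with a selected atom. Assume that the corresponding atom $H$ of $G$ is the head of an instance $H\gets\vec L$ of a clause $C$. Then $Q$ has a resolvent with $C$, and $G$ with this occurrence of $H$ replaced by $\vec L$ is an instance of the resolvent. This is the lifting lemma for one step.

By a *conflict* we mean a collection of

- databases $A,B$ and numbers $i,j$ with $A\le_{i,j}B$,
- a proof $\Pi$ over $A^m$ of a query $Q^+$, of cost less than $m^{i+1}$,
- a disproof $\Delta$ over $B^m$ of a query $Q^-$, of cost less than $m^{j+1}$,
- a query $G$ that is an instance of both $Q^+$ and $Q^-$.

Suppose that the lemma fails for $I=(A,\vec a)$ and $J=(B,\vec b)$. The tuples $\vec a$ and $\vec b$ satisfy the same equalities. As $P$ contains no database constants, we may rename constants so that $\vec a=\vec b$ and the databases have no other common constants. Then $A\le_{i,j}B$, and we have a conflict with $Q^+=Q^-=G=p(\vec a^{\,0})$. So it suffices to show that conflicts do not exist.

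Assume the contrary. In a conflict, $\Pi$ and $\Delta$ together contain finitely many disproof trees, as each adds at least 1 to the cost. Choose a conflict for which this number is least. Among those, choose one with the least number of nodes in the trees of $\Pi$ itself, not counting the attachments.

Let $L^-$ be the literal selected in the root $Q^-$ of $\Delta$, and $L^+$ the literal at the same position in $Q^+$. In each of four cases we obtain a smaller conflict.

*Case 1: $L^-$ is negative and the root has a child.* Remove the literal at this position from $Q^+$ and $G$, and its tree from $\Pi$. Replace $\Delta$ by the subtree at the child. The proof has fewer nodes, and no disproof trees are added.

*Case 2: $L^-=\neg H$ and the root is a leaf.* A proof of $H$ over $B^m$ is attached to it, of cost less than $m^{j+1}$. A disproof over $A^m$ of some atom $H'$ is attached to $L^+$, of cost less than $m^{i+1}$. The atom at this position in $G$ is an instance of both $H$ and $H'$. By (a), this is a conflict with $A,B$ and $i,j$ exchanged. It has fewer disproof trees, since the top tree of $\Delta$ is dropped.

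*Case 3: $L^-$ is an atom with a non-data predicate.* Let $\vec L$ be the children of $L^+$ in $\Pi$. Then $L^+\gets\vec L$ is an instance of a clause $C\in P$. Deleting the node $L^+$ gives a proof, with fewer nodes, of the query $Q_1^+$ in which $\vec L$ replaces $L^+$. Let $G=Q^+\sigma$. By (c), $Q_1^+\sigma$ is an instance of the child of $Q^-$ obtained with $C$. The subtree at this child completes a smaller conflict.

*Case 4: $L^-$ is an atom with a data predicate.* Then $L^+$ is a fact $e(a_1^{k_1},\dots,a_r^{k_r})$ of $A^m$. Let $u_1,\dots,u_v$ ($v\ge0$) be the distinct constants among $a_1,\dots,a_r$ that do not occur in $B$. Call a tuple $w_1,\dots,w_v$ of constants of $B$ *fitting* if replacing each $u_l$ by $w_l$ turns $e(a_1,\dots,a_r)$ into a fact of $B$.

Take a fitting tuple. For $\vec h\in\mathbb Z_m^v$, let $\rho_{\vec h}$ replace each constant $u_l^k$ by $w_l^{k+h_l}$, and leave all other symbols unchanged. No $u_l^k$ occurs in $Q^-$, so $G\rho_{\vec h}$ is an instance of $Q^-$. Its atom at the selected position is $L^+\rho_{\vec h}$, which is a fact of $B^m$. By (c), $Q^-$ has a child for this fact, and $G\rho_{\vec h}$ with that atom removed is an instance of the child.

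Different $\vec h$ give different facts, as each $u_l$ occurs among $a_1,\dots,a_r$. So we obtain $m^v$ different children. The subtrees at these children are disproofs. Each has cost at least 1, and the sum of their costs is less than $m^{j+1}$.

A fitting tuple exists. Indeed, quantifying $u_1,\dots,u_v$ existentially in $e(a_1,\dots,a_r)$ gives a look-up with common constants as parameters. It is true in $A$, hence in $B$. Therefore $m^v<m^{j+1}$, and so $v\le j$.

Now take $\vec w$ and $A'$ from (b). This tuple is fitting, since the renamed fact is true in $A'$ and contains only constants common to $A'$ and $B$. For this tuple, choose $\vec h$ for which the subtree $\Delta'$ at the corresponding child is cheapest. Its cost is less than $m^{j-v+1}$.

The $w_l$ are distinct and do not occur in $A$, so $\rho_{\vec h}$ is an isomorphism from $A^m$ onto $(A')^m$. It turns $\Pi$, with all its attachments, into a proof of $Q^+\rho_{\vec h}$ over $(A')^m$ of the same cost. Remove the one-node tree $L^+\rho_{\vec h}$ from this proof, obtaining $\Pi'$. Then $A'\le_{i,j-v}B$, the proof $\Pi'$, the disproof $\Delta'$, and $G\rho_{\vec h}$ without the selected atom form a smaller conflict. □

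**Lemma 9.** *For every large enough $q$ there is an acyclic game with $O(q^3\log^4q)$ positions and at most two moves from each, in which some winning and some losing position satisfy the same first-order formulae of quantifier rank at most $q$.*

*Proof.* All the linear algebra is over $\mathbb F_2$. Let $h=3q+1$ and $W=\lceil q\log^2q\rceil$.

*The circuit.* Given invertible $W\times W$ matrices $M_1,\dots,M_h$, consider a circuit computing $x_l=M_lx_{l-1}$ from an input $x_0$. Block 0 consists of $W$ gates called *sources*, which hold the coordinates of $x_0$. For $1\le l\le h$, block $l$ has gates $(l,i,k)$, where $1\le i,k\le W$. The gate $(l,i,k)$ computes
$$\sum_{k'\le k}M_l[i,k']\,x_{l-1}[k'].$$
It is the sum of a set $\mathit{In}(l,i,k)$ of at most two earlier gates. This set contains $(l,i,k-1)$ if $k>1$, and the gate holding $x_{l-1}[k]$ if $M_l[i,k]=1$. For a source $g$ we put $\mathit{In}(g)=\emptyset$.

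Each gate $g$ computes a linear function $g(x_0)$. The gate $o=(h,1,W)$ computes a non-zero one. We claim that the matrices can be chosen so that:

(∗) Let $1\le l<h$, and let $U$ be a set of at most $3q+1$ gates, none in block $l$. If the functions of the gates of $U$ sum to zero, then so do those of the gates of $U$ in the blocks above $l$.

Choose the matrices independently and uniformly among the invertible ones. Fix $l$, $U$, and all the matrices except for $M_l$. The gates of $U$ below block $l$ sum to $\lambda x_{l-1}$, and those above it to $\mu x_l$, for row vectors $\lambda,\mu$ not depending on $M_l$. A violation of (∗) means that $\mu\ne0$ and $\mu M_l=\lambda$. This has probability at most $1/(2^W-1)$. There are $2^{O(q\log q)}$ pairs $l,U$. So for large $q$ some choice of matrices satisfies (∗).

*The game.* For each gate $g$ there are positions $(g,b)$ for $b\in\mathbb F_2$, and $(g,\beta)$ for the functions $\beta\colon\mathit{In}(g)\to\mathbb F_2$. The moves are
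$$(g,b)\to(g,\beta)\ \text{ if }\sum_{g'\in\mathit{In}(g)}\beta(g')=b,\qquad\quad(g,\beta)\to(g',\beta(g'))\ \text{ for }g'\in\mathit{In}(g).$$
The game is acyclic, with $O(hW^2)=O(q^3\log^4q)$ positions and at most two moves from each. By induction along the circuit, $(g,\beta)$ is losing iff $\beta$ takes no value 1, and $(g,b)$ is winning iff $b=0$.

For $x\in\mathbb F_2^W$, let $\tau_x$ map $(g,b)$ to $(g,b+g(x))$, and $(g,\beta)$ to $(g,\beta')$, where $\beta'(g')=\beta(g')+g'(x)$. This map is its own inverse. It preserves the presence and the absence of moves, except between two positions of the same source $g$ with $g(x)=1$.

*The strategy.* We show that Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game in which $(o,0)$ is initially matched with $(o,1)$. She records values for some gates, starting with the value 1 for $o$.

When Spoiler chooses a position of a gate $g$, she records values for $g$ and the gates of $\mathit{In}(g)$, one at a time. If the function of a gate is a sum of functions of recorded gates, it gets the sum of their values. Otherwise it gets 0, and is called *free*. We count $o$ as free too. The functions of the free gates are linearly independent, so some input $x$ gives all the recorded values. Duplicator answers according to $\tau_x$ for such an $x$. This agrees with her earlier answers, which depend only on recorded values.

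After $q$ rounds at most $3q+1$ gates are recorded. The matching is a partial isomorphism provided that each recorded source has the value 0.

Suppose that a recorded source $g$ has the value 1. Then it is not free, and its function is the sum of those of a set $U_0$ of free gates, where $o\in U_0$. The set $U=U_0\cup\{g\}$ has at most $3q-1$ gates other than $g$ and $o$. So it misses some block $l$ with $1\le l<h$. Its gates above block $l$ form a non-empty set of free gates, so their sum is not zero. This contradicts (∗). □
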